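# Testing Local Connectivity Without Trusting Constant Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score test of Kim and Nicolae for dynamic coexpression draws part of its information from the assumption that the covariate leaves gene variances unchanged. We ask how much of this information can be kept by a test that remains valid when the variances of a hub's targets do change. We work in a Gaussian model with a scalar covariate. In the large-sample limit experiment, we find the detection threshold up to constants for every nonsingular baseline covariance, in terms of a Lyapunov equation. We then allow any number of targets and an unknown covariance, assuming regular monotone links and hub correlations bounded away from zero. We give three tests with finite-sample level. Their thresholds depend on the squares of the residual covariances if the assumption is dropped, and on the fourth powers if it is trusted. If it is used for power only, the threshold depends on the cubes and the largest eigenvalue. All three tests are minimax optimal up to constants when the residual covariances are bounded by any given dendrogram.

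## 1. Introduction

A transcription factor may be tied more closely to its targets in some individuals than in others. Kim and Nicolae (2021) call these ties the local connectivity of the factor, and test whether it varies with a covariate such as ancestry. For each target they derive a score statistic in the manner of Breusch and Pagan (1979), and they add the results. Their model lets covariances move with the covariate but holds variances fixed.

Fixed variances are informative. If the factor explains more of a target whose total variance is fixed, the residual variance must fall. A change in correlation therefore appears twice, in a regression slope and in a residual variance, and the score uses both. However, a residual variance can change for reasons unrelated to the factor, and the score then reports a change in connectivity that has not occurred. This leads to our question. *How much of the information in constant variances can be used by a test whose validity does not depend on them?*

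Several lines of work are related. Li and Chen (2012) and Zhou et al. (2015) compare blocks or rows of large covariance and correlation matrices. Known variances can affect efficiency considerably (Cox and Reid, 2004). In genetics, variance heterogeneity is used to screen for interactions (Paré et al., 2010) and in joint tests (Soave et al., 2015). Läuter (1996) and McCormack and Hoff (2022) choose the direction of a test from data while keeping its level, and a recent preprint (arXiv:2612.13856) studies confidence balls with possibly biased auxiliary data.

Two results are closest to ours. First, a single Gaussian vector with covariance $\Omega$ has detection threshold of order $\|\Omega\|_F$ (Laurent et al., 2012; Kotekal and Gao, 2021, Section 1.1). Second, when both of its covariance matrices are multiples of the identity, our limit experiment has the form of the weak instruments problem. The cross product that we use is then the statistic of Kleibergen (2002), and conditioning on the untrusted part follows Moreira (2003). Andrews and Stock (2007) give the power envelope for many instruments. For coregulated genes the two matrices are neither proportional nor, in general, commuting. We know of no detection threshold for that case.

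We find the threshold for an arbitrary pair of covariance matrices. Apart from an eigenvalue term, it is at most the geometric mean of the thresholds obtained by dropping and by trusting the assumption. For coexpression, the gain can be a power of the number of targets, and it is available even when the targets far outnumber the individuals.

Section 2 states the results, and Section 3 compares the statistics numerically. Section 4 discusses limitations. The proofs are in the appendices.

## 2. Methods

### 2.1 Model and the two parts of the score

Order the individuals so that $x_1<\dots<x_N$. Gene $0$ is the hub and genes $1,\dots,K$ are its targets. Assume
$$
y_{i0}=z_i^T\beta_0+\sigma_0u_i,\qquad y_{ik}=z_i^T\beta_k+\sigma_k(\rho_{ik}u_i+e_{ik}),\tag{2.1}
$$
where $z_i\in\mathbb R^R$, and $u_i\sim\mathcal N(0,1)$ and $e_i\sim\mathcal N_K(0,\Omega_i)$ are all independent. The covariance of the hub with target $k$ is $\sigma_0\sigma_k\rho_{ik}$. The null hypothesis is that no $\rho_{ik}$ depends on $i$. Covariances among targets may change under either hypothesis. The model of Kim and Nicolae adds constant variances:
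$$
\rho_{ik}^2+\Omega_{i,kk}=1\quad\text{for all }i,k.\tag{CV}
$$

For a standardized pair $(u,y)$ with $y=\rho u+e$, the summand in their score is proportional to
$$
\rho(1-\rho^2)+(1+\rho^2)uy-\rho(u^2+y^2)=(1-\rho^2)\,ue-\rho\{e^2-(1-\rho^2)\}.\tag{2.2}
$$
The first part measures the slope and the second measures the residual variance. Only the second relies on (CV).

We compare three problems, numbered by the exponents that will appear.

| Problem | Level is required | Power is required |
|---|---|---|
| 2 | with or without (CV) | with or without (CV) |
| 3 | with or without (CV) | under (CV) |
| 4 | under (CV) | under (CV) |

Fix $\gamma\in(0,1/3)$. The *detection threshold* is the infimum of those $\epsilon$ for which some test of level $\gamma$ has power at least $1-\gamma$ against every change of squared size at least $\epsilon$. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean or operator norm.

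### 2.2 Test for local connectivity with many individuals

Fix $K$, and treat the baseline parameters as known, with $\Omega\succ0$. Let the covariate be bounded, with $\sum x_i=0$ and $\sum x_i^2=N$. Consider
$$
\rho_i=\rho+x_ih/\sqrt N,\qquad \Omega_i=\Omega+x_i\dot\Omega/\sqrt N+O(1/N).
$$
This family is locally asymptotically normal (van der Vaart, 1998, Chapters 7 and 9). With residuals taken at the baseline, its limit experiment consists of the independent Gaussian limits of $N^{-1/2}\sum x_iu_ie_i$ and $N^{-1/2}\sum x_i(e_ie_i^T-\Omega)$. Their means are $h$ and $\dot\Omega$.

The off-diagonal entries of the second limit can be discarded. Indeed, after regression on the diagonal, they are independent of the rest and have a mean that is free under both hypotheses. Multiplying the diagonal by $-1/2$ leaves two independent vectors,
$$
X\sim\mathcal N(h,\Omega),\qquad Y\sim\mathcal N(Dh+\eta,B),\qquad D=\operatorname{diag}(\rho),\quad B=\tfrac12\Omega\circ\Omega .\tag{2.3}
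$$
Here $-2\eta$ is the local slope of the target variances. The null hypothesis is $h=0$, and (CV) means $\eta=0$. Under (CV), the efficient estimator of $h$ has covariance
$$
\Omega_*=(\Omega^{-1}+DB^{-1}D)^{-1}.
$$

**Proposition 1.** *In the experiment (2.3), let $\epsilon_p$ be the detection threshold for $\|h\|^2$ in Problem $p$. Let $\Gamma$ be the unique symmetric solution of*
$$
\Omega^{-1}\Gamma\,\Omega_*^{-1}+\Omega_*^{-1}\Gamma\,\Omega^{-1}=2I.\tag{2.4}
$$
*Then, with constants depending only on $\gamma$,*
$$
\epsilon_2\asymp\|\Omega\|_F,\qquad \epsilon_3\asymp\|\Omega\|+\sqrt{\operatorname{tr}\Gamma},\qquad \epsilon_4\asymp\|\Omega_*\|_F .
$$
*Moreover, $\operatorname{tr}\Gamma\le\operatorname{tr}(\Omega\Omega_*)$, with equality if $\Omega$ and $\Omega_*$ commute. In particular, $\epsilon_3\lesssim\|\Omega\|+\sqrt{\epsilon_2\epsilon_4}$.*

The orders of $\epsilon_2$ and $\epsilon_4$ follow from the known Frobenius rate. The new statement concerns $\epsilon_3$. The term $\|\Omega\|$ is the cost of testing in the noisiest direction when that direction is known, and the trace term is the cost of finding the direction.

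The proof, in Appendix A, does not use the special form of $B$. It applies to any Gaussian estimate accompanied by an independent auxiliary estimate that may be biased.

### 2.3 Test for local connectivity with many targets

The test behind Proposition 1 uses $\Omega^{-1}$, which is generally unavailable when $K>N$. We now return to (2.1) with all parameters unknown and $K$ arbitrary.

Let $l=\lfloor N/3\rfloor$. We measure the change between the tertiles of the covariate by
$$
\delta_k=\rho_{N+1-l,k}-\rho_{lk}.
$$
Fix $0<\rho_*\le1/2$ and $L\ge6$. An alternative is *regular* if the following hold for every $k$:

1. $\rho_{ik}$ is monotone in $i$, keeps one sign, and satisfies $\rho_*\le|\rho_{ik}|\le1$.
2. $|\rho_{Nk}-\rho_{1k}|\le L|\delta_k|$.
3. $\Omega_{i,kk}\le1$ for all $i$.

The second condition prevents the change from being confined to extreme individuals. The third is automatic under (CV). The links may differ among targets and need not be known.

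Choose an integer $J$ and put $n=\lfloor l/(J+1)\rfloor$. Take disjoint groups of size $n$, fixed in advance: $G_0^-,\dots,G_J^-$ among the first $l$ individuals, $G_0^+,\dots,G_J^+$ among the last $l$, and a pilot group from the middle.

In each group, regress $y_k$ on $(z,y_0)$. Let $\hat b_k$ be the coefficient of $y_0$, and let $\hat s_k^2$ be the residual mean square. Define
$$
X_{jk}=\hat b_k(G_j^+)-\hat b_k(G_j^-),\qquad Y_{jk}=\hat s_k^2(G_j^-)-\hat s_k^2(G_j^+).
$$
From the pilot group, take the sign $\hat\varepsilon_k$ of $\hat b_k$, and the residual mean square $\hat\sigma_k^2$ of $y_k$ regressed on $z$ alone. For $j=1,\dots,J$, set
$$
\xi_j^{(2)}=\sum_k\frac{X_{0k}X_{jk}}{\hat\sigma_k^2},\qquad
\xi_j^{(3)}=\sum_k\frac{\hat\varepsilon_kY_{0k}X_{jk}}{\hat\sigma_k^3},\qquad
\xi_j^{(4)}=\sum_k\frac{Y_{0k}Y_{jk}}{\hat\sigma_k^4}.
$$
Test $p$ rejects when $\xi_1^{(p)},\dots,\xi_J^{(p)}$ are all positive. We use $J=\lceil\log_2(1/\gamma)\rceil$ for $p=2,3$, and $J=\lceil60\log(1/\gamma)\rceil$ for $p=4$. Splitting an inner product in this way is a standard device; see Kim and Ramdas (2024).

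In Test 3, the residual variances choose the direction and the slopes supply the evidence. A failure of (CV) can lead to a poor direction, but it cannot inflate the level.

Define
$$
\tau_p=\max_i\Big(\sum_{k,\ell}|\Omega_{i,k\ell}|^p\Big)^{1/2},\qquad
\psi_2=\tau_2,\quad \psi_3=\tau_3+\max_i\|\Omega_i\|,\quad \psi_4=\tau_4 .
$$
Regular alternatives satisfy $\psi_4\le\psi_3\le2\psi_2$.

**Proposition 2.** *Consider (2.1) with any $K$.*

*(a) If $n\ge R+2$, Tests 2 and 3 have level $\gamma$ for arbitrary $\Omega_1,\dots,\Omega_N$, and Test 4 has level $\gamma$ under (CV).*

*(b) There are constants $C$ and $N_0$, depending only on $\gamma,\rho_*,L,R$, with the following property. For $N\ge N_0$, Test $p$ has power at least $1-\gamma$ against every regular alternative with $N\|\delta\|^2\ge C\psi_p$. For $p=3,4$, the alternative is also required to satisfy (CV).*

The proof is in Appendix B. Running Tests 2 and 3 at level $\gamma/2$ each gives a test that is valid without (CV). It attains $\psi_2$ in general and $\psi_3$ under (CV).

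To show that the exponents are optimal, we use the hierarchical modules by which coexpression is commonly summarized (Eisen et al., 1998). A *dendrogram* is a symmetric matrix $M$ with entries in $[0,1]$, unit diagonal, and
$$
M_{k\ell}\ge\min(M_{kj},M_{j\ell})\quad\text{for all }j,k,\ell .
$$
Its modules may have any sizes and be nested to any depth. Write $\psi_p(M)$ for the value of $\psi_p$ at $\Omega_i=M$.

**Proposition 3.** *Let $M$ be a dendrogram and $N\ge3$. Restrict both hypotheses to $|\Omega_{i,k\ell}|\le M_{k\ell}$, and restrict to regular alternatives. For $p=2,3,4$, every test of level $\gamma$ in Problem $p$ has power at most $2\gamma$ at some alternative of that problem with*
$$
N\|\delta\|^2\ge c\,\psi_p(M),
$$
*where $c>0$ depends only on $\gamma$. This holds even if $M$, $\beta$ and $\sigma$ are known. Consequently, for $N\ge N_0$, the detection thresholds for $N\|\delta\|^2$ are of order*
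$$
\Big(\sum_{k,\ell} M_{k\ell}^2\Big)^{1/2},\qquad
\|M\|+\Big(\sum_{k,\ell} M_{k\ell}^3\Big)^{1/2},\qquad
\Big(\sum_{k,\ell} M_{k\ell}^4\Big)^{1/2},
$$
*respectively.*

The proof is in Appendix C. As an example, take $K^{1/3}$ unrelated modules of size $K^{2/3}$, with entries $K^{-1/6}$ within modules. The three thresholds are then of order $K^{2/3}$, $K^{7/12}$ and $K^{1/2}$.

## 3. Numerical Comparison

The comparisons here are calculations in (2.3) under (CV), rather than simulations. Let all hub correlations equal $\rho\ne0$. Let the targets form independent modules of size $s$, with partial correlation $r$ within modules. Then $X$ and $\tilde Y=Y/\rho$ both estimate $h$. By (2.2), the statistic $d_1$ of Kim and Nicolae is proportional in the limit to
$$
\|wX+(1-w)\tilde Y\|^2,\qquad w=\frac{1-\rho^2}{1+\rho^2}.
$$

Let the number of modules grow, with $\|h\|^2=O(\sqrt K)$. By the central limit theorem, each statistic in Table 1 is asymptotically normal, with mean shift $\|h\|^2$ and standard deviation $\varsigma\sqrt K$. The sample size needed for a given power is therefore proportional to $\varsigma$. The cross product is calibrated by dividing it by $(\tilde Y^T\Omega\tilde Y)^{1/2}$, which makes it standard normal under the null for every $\eta$.

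| Statistic | Valid without (CV) | $\varsigma^2$ | $s=1$ | $s=100$ | $s=1000$ | $s\to\infty$ |
|---|---|---|---|---|---|---|
| $X^TX$ | yes | $2(1-\rho^2)^2\{1+(s-1)r^2\}$ | 1.67 | 1.98 | 2.45 | 2.60 |
| $X^T\tilde Y$ | yes | $\frac{(1-\rho^2)^3}{2\rho^2}\{1+(s-1)r^3\}$ | 1.44 | 1.28 | 0.90 | 0.71 |
| $\tilde Y^T\tilde Y$ | no | $\frac{(1-\rho^2)^4}{2\rho^4}\{1+(s-1)r^4\}$ | 2.50 | 2.12 | 1.16 | 0.39 |
| $d_1$ | no | $\frac{2(1-\rho^2)^4}{(1+\rho^2)^2}\{1+(s-1)(wr+(1-w)r^2)^2\}$ | 1 | 1 | 1 | 1 |

*Table 1. The last four columns give the required sample size relative to $d_1$, for $\rho=0.5$ and $r=0.1$.*

In this example, the cross product recovers much of what is lost by using slopes alone. For large modules it overtakes $d_1$, although only $d_1$ needs (CV) for validity. For small modules $d_1$ is the best of the four.

## 4. Discussion

Constant variances can improve the rate at which a change in local connectivity is detected, and part of the improvement survives when the level must hold without them. The reason is that residual variances are correlated across targets through $\Omega\circ\Omega$, whereas slopes are correlated through $\Omega$. Squaring suppresses the weak correlations that accumulate in a large module.

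The results have limitations. The covariate is scalar, the errors are Gaussian, and the variance of the hub is held constant. The gain requires nonzero hub correlations, since $\Omega_*=\Omega$ when $\rho=0$. The tests of Section 2.3 establish rates, but their constants are not tuned, and they divide the data too finely for a study of 71 individuals. Finally, the finite-sample lower bounds are for dendrograms. We do not know for which other unknown covariance matrices the threshold of Proposition 1 can be attained when $K>N$.

## Appendix A. Derivation of the threshold in the limit experiment

All our lower bounds use the mixture method (Ingster and Suslina, 2003) in the following form.

**Lemma 1.** *Let $\mathbb Q$ be a mixture of null distributions and $\mathbb P$ a mixture of alternatives, with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\gamma^2/2$. Let $\Theta$ be a vector function of the mixing parameter of $\mathbb P$ whose coordinates have symmetric log-concave densities. Then every test of level $\gamma$ has power at most $2\gamma$ at some alternative with $\|\Theta\|^2\ge\mathbb E\|\Theta\|^2/512$. If $\mathbb P$ is a single alternative, the power at $\mathbb P$ is at most $2\gamma$.*

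*Proof.* By Pinsker's inequality, the average power is at most $3\gamma/2$.

A log-concave density with unit variance is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). Hence $\Theta_k^2<\mathbb E\Theta_k^2/256$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, such coordinates carry at most half of $\sum_k\mathbb E\Theta_k^2$. On this event $\|\Theta\|^2\ge\mathbb E\|\Theta\|^2/512$, and the conditional average power is at most $2\gamma$. ∎

### The Lyapunov equation

On symmetric matrices, define the inner product $\langle V,V'\rangle=\operatorname{tr}(\Omega^{-1}V\Omega_*^{-1}V')$. Equation (2.4) says that $\langle\Gamma,V\rangle=\operatorname{tr}V$ for all symmetric $V$, so it has a unique solution. Put $\omega^2=\operatorname{tr}\Gamma=\langle\Gamma,\Gamma\rangle$. The Cauchy–Schwarz inequality gives
$$
\operatorname{tr}V\le\omega\,\langle V,V\rangle^{1/2}.\tag{A.1}
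$$
Let $F=\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2}$, so that $0\prec F\preceq I$. The matrix $\tilde\Gamma=\Omega_*^{-1/2}\Gamma\Omega_*^{-1/2}$ satisfies $F\tilde\Gamma+\tilde\Gamma F=2\Omega_*$. Therefore
$$
\tilde\Gamma=2\int_0^\infty e^{-tF}\Omega_*e^{-tF}\,dt\succ0 .
$$
Also,
$$
\omega^2=\operatorname{tr}\big(\Omega_*^{1/2}\Omega^{1/2}\cdot\Omega^{-1/2}\Gamma\Omega_*^{-1/2}\big)\le\omega\sqrt{\operatorname{tr}(\Omega\Omega_*)}.
$$
If the two matrices commute, then $\Gamma=\Omega\Omega_*$. Together with $\operatorname{tr}(\Omega\Omega_*)\le\|\Omega\|_F\|\Omega_*\|_F$, this proves the last assertions of Proposition 1 from the three rates.

### Lower bound

First take $h=\gamma\|\Omega\|^{1/2}\phi$, where $\phi$ is a unit top eigenvector of $\Omega$. Compare this alternative with the null distribution under which $Y$ has the same mean. The divergence is $\gamma^2/2$, so $\epsilon_3\ge\gamma^2\|\Omega\|$.

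Next, let $\Gamma_1=\gamma\Gamma/\omega$. Under $\mathbb P$, draw $h\sim\mathcal N(0,\Gamma_1)$ and set $\eta=0$. Under $\mathbb Q$, set $h=0$ and draw $\eta\sim\mathcal N(0,D\Gamma_1D)$. The law of $Y$ is the same in both cases.

Under $\mathbb P$, the law of $X$ given $Y$ is $\mathcal N(m,\Omega+\Gamma')$, where $0\preceq\Gamma'\preceq\Gamma_1$ and
$$
\mathbb E\,mm^T=\Gamma_1D(B+D\Gamma_1D)^{-1}D\Gamma_1\preceq\Gamma_1DB^{-1}D\Gamma_1 .
$$
Using $t-\log(1+t)\le t^2/2$ for $t\ge0$, we obtain
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\operatorname{tr}(\Omega^{-1}\Gamma_1DB^{-1}D\Gamma_1)+\tfrac14\operatorname{tr}\{(\Omega^{-1}\Gamma_1)^2\}\le\tfrac12\langle\Gamma_1,\Gamma_1\rangle=\gamma^2/2 .
$$
Since $\mathbb E\|h\|^2=\gamma\omega$, Lemma 1 gives $\epsilon_3\ge\gamma\omega/512$.

### Upper bound

Let $\epsilon=\|\Omega\|+\omega$, so that $\Omega_*/\epsilon\preceq F$. Define $S$ by
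$$
I-S=F^{-1/2}\{F^{1/2}(F-\Omega_*/\epsilon)F^{1/2}\}^{1/2}F^{-1/2}.
$$
This is the optimal transport map from $\mathcal N(0,F)$ to $\mathcal N(0,F-\Omega_*/\epsilon)$ (Olkin and Pukelsheim, 1982). Operator monotonicity of the square root gives $0\preceq S\preceq I$. Multiplying out gives $(I-S)F(I-S)=F-\Omega_*/\epsilon$, that is,
$$
FS+SF-SFS=\Omega_*/\epsilon .\tag{A.2}
$$
Put $d^2=\operatorname{tr}(SFS)$. By (A.2),
$$
\operatorname{tr}(\Omega_*S)/\epsilon=2d^2-\operatorname{tr}(FS^3)\ge d^2 .
$$
Applying (A.1) to $V=\Omega_*^{1/2}S\Omega_*^{1/2}$ gives $\operatorname{tr}(\Omega_*S)\le\omega d$. Thus $d\le\omega/\epsilon\le1$. Since $F\preceq I$, we also have $\operatorname{tr}(SFSF)\le1$.

Define $U=\Omega_*^{1/2}\Omega^{-1}X$ and $W=\Omega_*^{1/2}DB^{-1}Y$, and set
$$
T=U^TS(U+W)-\operatorname{tr}(SF),\qquad v=2+W^TSFSW .
$$
We reject when $T>\sqrt{v/\gamma}$. Under the null, $U\sim\mathcal N(0,F)$ is independent of $W$, whatever the value of $\eta$. Given $W$, the statistic $T$ has mean zero and variance at most $v$. Chebyshev's inequality gives level $\gamma$.

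Now let $\eta=0$ and $g=\Omega_*^{-1/2}h$. Then $U\sim\mathcal N(Fg,F)$ and $W\sim\mathcal N((I-F)g,I-F)$. By (A.2),
$$
\mu:=\mathbb ET=g^TFSg=\tfrac12\big(\|h\|^2/\epsilon+g^TSFSg\big).
$$
The same equation gives $SFg=\Omega_*g/\epsilon-(I-S)FSg$. Because $\Omega_*/\epsilon$, $F$ and $I-S$ all lie between $0$ and $I$,
$$
\|SFg\|^2\le2\|h\|^2/\epsilon+2g^TSFSg=4\mu .
$$
It follows that
$$
\operatorname{Var}T\le2g^TSFSg+2\|SFg\|^2+\operatorname{tr}(SFS)+\operatorname{tr}(SFSF)\le12\mu+2,
$$
$$
\mathbb Ev\le3+2g^TSFSg+2\|SFg\|^2\le12\mu+3 .
$$
By the inequalities of Chebyshev and Markov, the power is at least $1-\gamma$ once $\mu$ exceeds a constant depending on $\gamma$. Since $\mu\ge\|h\|^2/(2\epsilon)$, we have $\epsilon_3\lesssim\epsilon$.

In Problem 2, the mean of $Y$ is free under both hypotheses, so $Y$ can be discarded. In Problem 4, a sufficient statistic has law $\mathcal N(h,\Omega_*)$. Each problem therefore reduces to the case $D=0$ of the result just proved, which gives the Frobenius norm. This proves Proposition 1. ∎

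## Appendix B. Level and power of the three tests

The tests are invariant to the means and scales, so take $\beta=0$ and $\sigma=1$. We write $\|\cdot\|_{L^q}$ for moment norms.

### Statistics in one group

Let $\Pi$ project onto the orthogonal complement of the mean covariates in the group. Put $\tilde u=\Pi u$ and $P=\Pi-\tilde u\tilde u^T/\|\tilde u\|^2$, and let $\nu\ge n-R-1$ be the rank of $P$.

Fix a target $k$, and let $e$ be its vector of errors in the group. Let $\bar\rho$ be the group mean of $\rho_{ik}$. Put $d_i=\rho_{ik}-\bar\rho$ and $g_i=d_iu_i$, so that the response is $\bar\rho u+g+e$. Then
$$
\hat b_k=\bar\rho+r_k+\zeta_k,\qquad r_k=\frac{\tilde u^Tg}{\|\tilde u\|^2},\qquad \zeta_k=\frac{\tilde u^Te}{\|\tilde u\|^2}.
$$
Under (CV), we also have
$$
\hat s_k^2=1-\bar\rho^2+r_k'+\zeta_k',\qquad \nu\zeta_k'=e^TPe-\mathbb E(e^TPe\mid u).
$$
Using $\sum d_i=0$ and $\sum P_{ii}=\nu$, the remainder is
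$$
\nu r_k'=\Big(\|g\|^2-\sum_i d_i^2\Big)-\|(I-\Pi)g\|^2-\frac{(\tilde u^Tg)^2}{\|\tilde u\|^2}+2g^TPe+\sum_i(1-P_{ii})(2\bar\rho d_i+d_i^2).\tag{B.1}
$$

### Level

Under the null, $d_i=0$, so both remainders vanish. Condition on all $u_i$, on the pilot group, and on $G_0^\pm$. The variables $\xi_1^{(p)},\dots,\xi_J^{(p)}$ are then independent.

For $p=2,3$, they are centered Gaussian variables for any $\Omega_i$. They are all positive with probability at most $2^{-J}\le\gamma$.

For $p=4$, under (CV), they are centered Gaussian quadratic forms. Diagonalizing such a form gives $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality then gives
$$
\sqrt{\mathbb E\xi^2/15}\le\mathbb E|\xi|=2\,\mathbb E\max(-\xi,0)\le2\sqrt{\mathbb E\xi^2\,\Pr(\xi<0)} .
$$
Thus $\Pr(\xi>0)\le59/60$, and the level is at most $(59/60)^J\le\gamma$. This proves (a).

### Power

Assume that the alternative is regular and that $n$ exceeds a sufficiently large constant. Then $d_*=\max_i|d_i|\le\min(1,L|\delta_k|)$.

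**Remainders.** The quadratic form $\tilde u^Tg=u^T\Pi\operatorname{diag}(d)u$ has mean at most $Rd_*$ in absolute value. Its matrix has Frobenius norm at most $\sqrt n\,d_*$. Hence its $L^8$ norm is at most $C\sqrt n\,d_*$. Since $\|\tilde u\|^2\sim\chi^2_{\nu+1}$, the $L^4$ norm of $\|\tilde u\|^{-2}$ is at most $C/n$.

The five terms in (B.1) therefore have $L^2$ norms at most
$$
\sqrt{2n}\,d_*^2,\quad \sqrt3Rd_*^2,\quad Cd_*^2,\quad 2\sqrt n\,d_*,\quad 3(R+1)d_* .
$$
Consequently, $r_k$ and, under (CV), $r_k'$ have $L^2$ norm at most $Cd_*/\sqrt n$.

**Noise.** The vectors $\zeta$ and $\zeta'$ have mean zero, and
$$
\operatorname{Cov}\zeta=\mathbb E\sum_i\frac{\tilde u_i^2}{\|\tilde u\|^4}\,\Omega_i,\qquad
\operatorname{Cov}\zeta'=\frac2{\nu^2}\,\mathbb E\sum_{i,i'}P_{ii'}^2\,\Omega_i\circ\Omega_{i'} .\tag{B.2}
$$
In each formula, the weights are nonnegative and sum to at most $C/n$. We will use $\|\Omega_i\|\le\tau_2$ and $\|\Omega_i\circ\Omega_{i'}\|\le\tau_4\le\tau_3$.

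**Pilot weights.** Let $c_k$ be $\hat\sigma_k^{-2}$, $\hat\varepsilon_k\hat\sigma_k^{-3}$ or $\hat\sigma_k^{-4}$, for $p=2,3,4$ respectively. The variable $\hat\sigma_k^2$ is an average of at least $n-R$ independent $\chi_1^2$ variables with coefficients in $[\rho_*^2,2]$. Its centered $L^4$ norm is therefore $O(n^{-1/2})$, and its negative moments of the orders needed here are bounded.

By Chebyshev's inequality, $\hat\varepsilon_k$ differs from the sign of $\rho_{ik}$ with probability at most $C/n$. The mean value theorem and Hölder's inequality now give
$$
\|c_k-\bar c_k\|_{L^2}\le C/\sqrt n .
$$
Here $\bar c_k=1/\mathbb E\hat\sigma_k^2\in[1/2,\rho_*^{-2}]$ for $p=2$, $\bar c_k=\operatorname{sign}(\rho_{ik})$ for $p=3$, and $\bar c_k=1$ for $p=4$.

**Combining the bounds.** We can write
$$
\xi_j^{(p)}=\sum_kc_k(m_{0k}+r_{0k}+\zeta_{0k})(m_{jk}+r_{jk}+\zeta_{jk}),
$$
where the three factors come from independent groups. The $r$ and $\zeta$ terms are differences of the remainders and noise terms above. The constant $m_{jk}$ equals $\bar\rho_+-\bar\rho_-$ for a slope contrast and $\bar\rho_+^2-\bar\rho_-^2$ for a variance contrast.

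By regularity, $\bar\rho_+-\bar\rho_-$ has the sign of $\delta_k$, and its absolute value lies between $|\delta_k|$ and $L|\delta_k|$. Also, $|\bar\rho_++\bar\rho_-|\ge2\rho_*$. Thus
$$
\mu_j:=\sum_k\bar c_km_{0k}m_{jk}\ge c\|\delta\|^2 .
$$
The terms containing no $\zeta$ differ from $\mu_j$ by at most $C\|\delta\|^2/\sqrt n$ in $L^1$.

Each term containing one $\zeta$ is the inner product of that vector with an independent vector whose mean squared norm is at most $C\|\delta\|^2$. By (B.2), its second moment is at most $C\|\delta\|^2\psi_p/n$.

The remaining term has second moment
$$
\sum_{k,\ell}\mathbb E(c_kc_\ell)\,(\operatorname{Cov}\zeta_0)_{k\ell}(\operatorname{Cov}\zeta_j)_{k\ell}\le C\tau_p^2/n^2 .
$$
Indeed, by (B.2), each summand is a weighted sum of products of exactly $p$ entries $\Omega_{i,k\ell}$, and Hölder's inequality applies.

Markov's inequality now gives
$$
\Pr(\xi_j^{(p)}\le0)\le C\Big\{\frac1{\sqrt n}+\Big(\frac{\psi_p}{n\|\delta\|^2}\Big)^{1/2}+\frac{\psi_p}{n\|\delta\|^2}\Big\}.
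$$
Since $J$ depends only on $\gamma$ and $n\asymp N$, a union bound proves (b). ∎

## Appendix C. Lower bounds for dendrograms

Set $\beta=0$, $\sigma=1$ and $t_i=(2i-N-1)/(N-1)$. Then $|t_i|\le1$ and $t_{N+1-l}-t_l\ge2/3$.

### One module

Let $0<a\le1$ and $b_i\in[1/4,3/4]$. Put $\mu_i(\theta)=\sqrt{b_i+t_i\theta}-\sqrt{b_i}$. Let $P_{\theta,\theta'}$ be the law of independent pairs $(u_i,f_i)$, $i\le N$, with
$$
u_i\sim\mathcal N(0,1),\qquad f_i\mid u_i\sim\mathcal N(\mu_i(\theta)u_i,\;a-t_i\theta').
$$
For $\theta$ uniform on $[-w,w]$, define the pair $(\mathbb P_p,\mathbb Q_p)$ to be
$$
(\mathbb EP_{\theta,0},\,P_{0,0}),\qquad(\mathbb EP_{\theta,\theta},\,\mathbb EP_{0,\theta}),\qquad(\mathbb EP_{\theta,\theta},\,P_{0,0})
$$
for $p=2,3,4$ respectively.

**Lemma 2.** *There are absolute constants $c_0,C>0$ with the following property. If $Nw^2\le c_0a$ for $p=2$, or $Nw^2\le c_0a^2$ for $p=3,4$, then $\mathrm{KL}(\mathbb P_p\|\mathbb Q_p)\le CN^2w^4/a^p$.*

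*Proof.* Replace $f_i$ by $f_i/\sqrt a$, and write $\mathbb E_0$ for expectation under $P_{0,0}$. The likelihood ratio of one pair is
$$
\ell(\nu,\zeta)=(1-\zeta)^{-1/2}\exp\Big\{\frac{f^2}2-\frac{(f-\nu u)^2}{2(1-\zeta)}\Big\},
$$
evaluated at $\nu=\mu_i(\theta)/\sqrt a$ and $\zeta=t_i\theta'/a$.

Choose a small absolute constant $c_1$. For complex $|\nu|,|\zeta|\le2c_1$, the function $\ell$ is analytic, and it and its first derivatives are bounded by $Ce^{(u^2+f^2)/10}$. By analytic continuation, $\mathbb E_0\ell=1$. With $\kappa=c_1^2/N$, it follows that
$$
\mathbb E_0|\ell|^2e^{\kappa f^2}=1+\mathbb E_0|\ell-1|^2+\mathbb E_0|\ell|^2(e^{\kappa f^2}-1)\le1+C(|\nu|^2+|\zeta|^2+\kappa).
$$

Put $r_1=c_1\sqrt{a/N}$ and $r_2=c_1a/\sqrt N$. For complex $|\theta|\le r_1$, we have $|\mu_i(\theta)|\le2|\theta|$. Hence, on $|\theta|\le r_1$, $|\theta'|\le r_2$, the full likelihood ratio $\Lambda(\theta,\theta')$ satisfies
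$$
\mathbb E_0|\Lambda|^2e^{\kappa\|f\|^2}\le(1+C/N)^N\le C .
$$
Expand $\Lambda=\sum\Lambda_{mm'}\theta^m\theta'^{m'}$. Parseval's identity on the torus $|\theta|=r_1$, $|\theta'|=r_2$ gives
$$
\sum_{m,m'}r_1^{2m}r_2^{2m'}\,\mathbb E_0|\Lambda_{mm'}|^2e^{\kappa\|f\|^2}\le C .\tag{C.1}
$$

Take $c_0=c_1^2/4$. Then $w\le r_1/2$, and for $p=3,4$ also $w\le r_2/2$. Because $\zeta$ is symmetric,
$$
\mathbb E\log\ell(0,\zeta)\ge-\frac{f^2}2\,\mathbb E\frac{\zeta^2}{1-\zeta^2}\ge-\kappa f^2 .
$$
By Jensen's inequality, $d\mathbb Q_3/dP_{0,0}\ge e^{-\kappa\|f\|^2}$. The same bound is trivial for $p=2,4$. Bounding KL by the chi-squared divergence, we get
$$
\mathrm{KL}(\mathbb P_p\|\mathbb Q_p)\le\mathbb E_0\Delta^2e^{\kappa\|f\|^2},\qquad
\Delta=\frac{d(\mathbb P_p-\mathbb Q_p)}{dP_{0,0}}=\sum_{(m,m')\in I_p}\Lambda_{mm'}\,\mathbb E\theta^{m+m'} .
$$
Since $\mathbb E\theta=0$, the index sets are
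$$
I_2=\{m\ge2,\ m'=0\},\qquad I_3=\{m\ge1,\ m+m'\ge2\},\qquad I_4=\{m+m'\ge2\}.
$$
By (C.1) and the Cauchy–Schwarz inequality, the divergence is at most $C\sum_{I_p}(w/r_1)^{2m}(w/r_2)^{2m'}$. As $r_2\le r_1$, this is at most $Cw^4/r_1^4$, $Cw^4/(r_1r_2)^2$ and $Cw^4/r_2^4$ in the three cases. ∎

### Modules of a dendrogram

Choose $j_0\ge1$ so that $2^{-j_0}$ is at most every positive entry of $M$. At level $0$, the modules are the single genes. At level $j\in\{1,\dots,j_0\}$, they are the equivalence classes of the relation $M_{k\ell}\ge2^{-j}$. Equal sets at different levels count as different modules. The ancestors of a module are the modules at higher levels that contain it.

Give a module $v$ at level $j$ the weight $a_v=a2^{-j}$, where $a\in(1/4,1/3]$ is chosen so that $\sum_{v\ni k}a_v=1/2$. Define
$$
\Omega^0=\sum_va_v\mathbf 1_v\mathbf 1_v^T,\qquad \lambda=\|\Omega^0\|,\qquad s_p=\Big(\sum_v|v|^2a_v^p\Big)^{1/2}.
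$$
If distinct genes $k,\ell$ first share a module at level $j$, then $2^{-j}\le M_{k\ell}\le2^{1-j}$. It follows that $M/8\le\Omega^0\le2M/3$ entrywise, and that
$$
\lambda\ge\|M\|/8,\qquad s_p^2\ge8^{-p}\sum_{k,\ell}M_{k\ell}^p .
$$
Also, $\Omega^0\succeq I/4$ and $\lambda\ge|v|a_v$ for every $v$. Below, $\varepsilon>0$ is a sufficiently small constant depending only on $\gamma$.

### The eigenvalue term

Let $\phi$ be a unit top eigenvector of $\Omega^0$, and set $\alpha=\varepsilon\sqrt{\lambda/N}\,\phi$. Since $\lambda\phi_k^2\le\Omega^0_{kk}$, we have $|\alpha_k|\le\varepsilon\le1/16$. Take
$$
\rho_{ik}=2^{-1/2}+t_i\alpha_k,\qquad \Omega_i=\Omega^0+\operatorname{diag}(1/2-\rho_{ik}^2).
$$
This alternative is regular, satisfies (CV), and obeys the bound by $M$. The diagonal perturbation has norm at most $1/8$, so $\Omega_i\succeq\Omega^0/2$.

Compare it with the null distribution having the same $\Omega_i$ and $\rho_{ik}=2^{-1/2}$, which is allowed in Problem 3. The divergence is
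$$
\tfrac12\sum_it_i^2\alpha^T\Omega_i^{-1}\alpha\le\varepsilon^2,
$$
while $N\|\delta\|^2\ge4\varepsilon^2\lambda/9$. By Lemma 1, this proves the bound for $p=3$ whenever $\lambda\ge s_3$. From now on, assume $s_3>\lambda$ when $p=3$.

### The sums of powers

Draw independent $\theta_v$, uniform on $[-w_v,w_v]$, where
$$
w_v^2=\frac{\varepsilon^2|v|a_v^p}{Ns_p}.
$$
We have $s_2\ge|v|a_v$, $s_3\ge|v|a_v$ and $s_4\ge|v|a_v^2$. Hence $Nw_v^2\le\varepsilon^2a_v$ for $p=2$, and $Nw_v^2\le\varepsilon^2a_v^2$ for $p=3,4$. In particular, $\sum_{v\ni k}w_v\le2\varepsilon\le1/4$.

Put $\Theta_k=\sum_{v\ni k}\theta_v$, and define the alternative by
$$
\rho_{ik}=\sqrt{1/2+t_i\Theta_k},\qquad
\Omega_i=\begin{cases}\Omega^0,&p=2,\\ \sum_v(a_v-t_i\theta_v)\mathbf 1_v\mathbf 1_v^T,&p=3,4.\end{cases}
$$
These matrices are positive definite, and $0\le\Omega_i\le\frac32\Omega^0\le M$ entrywise. For $p=3,4$, condition (CV) holds exactly.

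The derivative of the square root lies in $[1/\sqrt3,1]$ on $[1/4,3/4]$. The alternative is therefore regular with $\rho_*=1/2$ and $L=6$, and $|\delta_k|\ge|\Theta_k|/3$. Let $\mathbb P$ be the resulting mixture.

The null distributions have $\rho_{ik}=2^{-1/2}$. For $p=2,4$, we use $\Omega_i=\Omega^0$, which satisfies (CV). For $p=3$, we use the same random $\Omega_i$ as under the alternative. Call this law $\mathbb Q$.

Under both laws, the data can be generated as
$$
y_{ik}=2^{-1/2}u_i+\sum_{v\ni k}f_{iv},
$$
with the $f_{iv}$ independent given $u$ and $\theta$. Under $\mathbb P$, let $\Theta_v^+$ be the sum of $\theta$ over the ancestors of $v$, and generate module $v$ as in Lemma 2, with $a=a_v$, $w=w_v$ and $b_i=1/2+t_i\Theta_v^+$. The slopes $\mu_i(\theta_v)$ telescope along the modules containing $k$ to $\rho_{ik}-2^{-1/2}$, as required. Under $\mathbb Q$, the modules are independent of each other and of $u$, with the null laws of Lemma 2.

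Revealing the $f_{iv}$ can only increase the divergence. Order the modules with ancestors first, and apply the chain rule. By convexity, the term for $v$ can only increase further if we also condition on the earlier $\theta$'s. The conditional law of module $v$ then depends only on $u$ and $\Theta_v^+$, and these two are independent. Lemma 2 therefore gives
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sum_v\frac{N^2w_v^4}{a_v^p}=C\varepsilon^4\le\gamma^2/2 .
$$

Each $\Theta_k$ is a sum of independent symmetric uniform variables, so its density is symmetric and log-concave. Moreover,
$$
\mathbb E\|\Theta\|^2=\tfrac13\sum_v|v|w_v^2=\frac{\varepsilon^2s_p}{3N}.
$$
Lemma 1 now gives an alternative with $N\|\delta\|^2\ge c\,s_p$ at which the power is at most $2\gamma$. This proves the lower bounds.

Finally, $|\Omega_{i,k\ell}|\le M_{k\ell}$ implies $\|\Omega_i\|\le\|M\|$, and hence $\psi_p\le\psi_p(M)$. Proposition 2 supplies the matching upper bounds, which completes the proof of Proposition 3. ∎

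## References

Andrews, D. W. K. and Stock, J. H. (2007). Testing with many weak instruments. *J. Econometrics* 138.

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica* 47.

Cox, D. R. and Reid, N. (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika* 91.

Eisen, M. B., Spellman, P. T., Brown, P. O. and Botstein, D. (1998). Cluster analysis and display of genome-wide expression patterns. *PNAS* 95.

*Honest confidence balls with auxiliary data* (2026). arXiv:2612.13856.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kim, T. and Nicolae, D. (2021). Dynamic gene coexpression analysis with correlation modeling. arXiv:2104.14695.

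Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.

Läuter, J. (1996). Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics* 52.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

McCormack, A. and Hoff, P. (2022). Tests of linear hypotheses using indirect information. arXiv:2203.12732.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

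Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.* 48.

Paré, G., Cook, N. R., Ridker, P. M. and Chasman, D. I. (2010). On the use of variance per genotype as a tool to identify quantitative trait interaction effects. *PLoS Genet.* 6.

Soave, D. et al. (2015). A joint location-scale test improves power to detect associated SNPs, gene sets, and pathways. *Am. J. Hum. Genet.* 97.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhou, C., Han, F., Zhang, X. and Liu, H. (2015). An extreme-value approach for testing the equality of large U-statistic based correlation matrices. arXiv:1502.03211.
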